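# The Completeness of Analytical Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical learning theory bounds the generalization gap of a model by the variation of its loss times the star-discrepancy of the dataset, both measured in some representation. This paper determines what such bounds can prove. For every finite class of 0–1 losses and every atomless distribution, we construct one representation, independent of the training set, in which all losses are affine and the analytical bound is within a factor $O(\log m/\log\log m)$ of the true uniform generalization gap. The factor does not depend on the class, and it is optimal. For VC dimension $k\ge(\log^*m)^2$, the best analytical bound has worst-case order $\sqrt{k\log^*(m/k)/m}$. The representation can be learned from unlabeled data. Some such adaptation is necessary: a representation chosen without regard to the distribution can fail completely at constant VC dimension.

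## 1 Introduction

Statistical learning theory explains generalization through the complexity of a class of models, measured by its VC dimension, its Rademacher complexity, or a norm of its weights (e.g., Vapnik, 1998; Bartlett et al., 2017). Kawaguchi, Bengio, Verma and Kaelbling (2018) proposed a different explanation, called *analytical learning theory*. They write a loss as $f\circ T$, where $T$ is a representation with values in a cube. They then bound the gap by the Hardy–Krause variation of $f$ times the star-discrepancy of the represented dataset. The first factor concerns only the model, and the second only the data.

The reach of this proposal depends on which representations exist. Taking $T$ to be the loss itself gives an equality, but the discrepancy is then just the gap under another name. Taking $T$ to be the identity gives a discrepancy of order $\sqrt{d/m}$ (Heinrich et al., 2001), but even an oblique halfplane then has infinite variation. The substantive question is whether *one* representation, fixed before training, can give all the models in a class small variation while keeping the discrepancy small.

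This paper answers that question. Such a representation always exists for 0–1 losses, and we find the exact order of the price of using it. Consequently, every uniform convergence bound for such losses, including bounds that depend on the individual model, has an analytical counterpart of nearly the same strength. We also show that unlabeled data suffice to find the representation, that it must depend on the distribution, and that it cannot in general be low-dimensional or flat.

Section 3 presents the general theory, Section 4 treats VC classes, and Section 5 turns to representation learning. All proofs are in Appendix B.

## 2 Preliminaries

Let $(\mathcal Z,\mu)$ be a probability space. Let $S=(z_1,\dots,z_m)$ be a dataset with $m\ge16$ and empirical measure $\mu_S$. We identify a model with its loss function $h$, so its generalization gap is $\mu(h)-\mu_S(h)$. Unless stated otherwise, losses take values in $\{0,1\}$ and are identified with sets.

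A class $\mathcal H$ of losses is finite, as it is for weights of any finite precision. No constant below depends on its size. We assume that $\mu$ is atomless. This can always be arranged by attaching to each example a *tag*, an independent uniform variable that the loss ignores.

The letters $C,c$ denote positive absolute constants whose values may change. We write $\log^*x$ for the least $j\ge1$ such that $j$ applications of $\log_2$ bring $x$ to at most $1$.

### 2.1 Discrepancy and variation

A *representation* is a measurable map $T:\mathcal Z\to[0,1]^d$, for any finite $d$. Its *boxes* are the sets $T^{-1}([0,t_1]\times\dots\times[0,t_d])$. They are closed under intersection. The *star-discrepancy* is
$$D_T(S)=\sup_{R\text{ box}}|\mu_S(R)-\mu(R)|.$$
By right-continuity, suprema of this kind may be restricted to the countable family of boxes with rational corners.

The *Hardy–Krause variation* $V[f]$ is the sum of the Vitali variations of $f$ on the faces of the cube that contain $(1,\dots,1)$. For an affine function, it is the $\ell_1$ norm of the slope. Define
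$$V_T(h)=\inf\{V[f]: f\text{ Borel},\ h=f\circ T\},\qquad V_T(\mathcal H)=\max_{h\in\mathcal H}V_T(h).$$
Theorem 1 of Kawaguchi et al. (2018), which rests on the Koksma–Hlawka inequality of Aistleitner and Dick (2015), gives, for every probability measure and every dataset,
$$|\mu(h)-\mu_S(h)|\le V_T(h)\,D_T(S).\tag{1}$$

### 2.2 The best analytical bound for a class

To compare the two theories, we evaluate both on an i.i.d. dataset:
$$G_m(\mathcal H,\mu)=\mathbb E\max_{h\in\mathcal H}|\mu(h)-\mu_S(h)|,\qquad \mathrm{KH}_m(\mathcal H,\mu)=\inf_T V_T(\mathcal H)\,\mathbb ED_T(S).$$
The infimum is over representations with $V_T(\mathcal H)<\infty$ that do not depend on $S$. Thus $G_m$ is the best possible uniform convergence bound, and $\mathrm{KH}_m$ is the best analytical one. By (1), $G_m\le\mathrm{KH}_m$.

## 3 Completeness of analytical learning theory

### 3.1 Analytical decomposition of an arbitrary class

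**Theorem 1.** *For every $\mathcal H$ and $\mu$, there is a representation $T$ with binary coordinates, depending only on $(\mathcal H,\mu,m)$, such that*

1. *every $h\in\mathcal H$ equals $f_h\circ T$ for an affine $f_h$ with $V[f_h]\le C\log m/\log\log m$, and*
2. *$\mathbb ED_T(S)\le C\,G_m(\mathcal H,\mu)$.*

*In particular,*
$$G_m\le \mathrm{KH}_m\le C\,\frac{\log m}{\log\log m}\,G_m .$$

**Remark 1.** The difficulty is that $D_T$ tests every intersection of features, and intersections can be far more complex than the features themselves (Appendix A). We write each loss as a short telescoping sum and split each term at random into two features. Each further intersection then halves the measure, which pays for the growth in the number of intersections.

**Remark 2.** All cross terms in the variation of an affine function vanish. The representation is therefore completely disentangled in the sense of Kawaguchi et al. (2018), for all models at once. With this $T$, inequality (1) holds on every dataset. Independence is used only to estimate $D_T$.

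### 3.2 Tightness

**Theorem 2.** *For every sufficiently large $m$, there are $\mathcal H$ and $\mu$ such that*
$$G_m\le\frac{C}{\sqrt m}\qquad\text{and}\qquad \mathrm{KH}_m\ge c\,\frac{\log m}{\log\log m}\cdot\frac1{\sqrt m}.$$

The lower bound covers all measurable representations in all dimensions. It comes from an asymmetry of boxes. When the discrepancy is small, a box has a core of low information content that lies almost exactly *inside* it (Lemma 5). Hence the density of a box can rise, but can hardly fall, on passing to a sparse pseudorandom subset. A loss whose density alternates along a chain of such subsets must have large variation.

### 3.3 General examples

**Example 1.** For $N$ losses, splitting each loss into two features gives $V_T(\mathcal H)\le2$ and $\mathbb ED_T\le C\sqrt{\log(4N)/m}$ (Lemma 4). This is Occam's bound in analytical form.

Many bounds assign a different value to each model, for example through a norm or a description length. These are covered as well.

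**Corollary 1.** *Let $b:\mathcal H\to[0,1]$. Suppose that, with probability at least $1/2$, every $h$ satisfies $|\mu(h)-\mu_S(h)|\le b(h)$. Then there are $O(\log m)$ representations $T_j$, independent of $S$, such that for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\min_jV_{T_j}(h)D_{T_j}(S)\le C\frac{\log m}{\log\log m}\left(b(h)+\sqrt{\frac{\log\log m+\log(1/\beta)}{m}}\right)\quad\text{for all }h\in\mathcal H.$$

A loss with finitely many values in $[0,1]$ is an average of its level sets. Theorem 1 therefore applies to it, with $G_m$ computed for the class of level sets. The passage to level sets cannot be omitted.

**Proposition 1.** *For every $m$, there are $\mu$ and a class of $[0,1]$-valued losses with $G_m\le Cm^{-1/2}$ and $\mathrm{KH}_m\ge cm^{-1/3}$.*

## 4 Application to VC classes

For VC dimension $k$, the worst-case order of $G_m$ is $\sqrt{k/m}$. The analytical counterpart differs by an iterated logarithm.

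**Theorem 3.** *Let $(\log^*m)^2\le k\le m$ and $\ell=\log^*(m/k)$.*

1. *For every class of VC dimension at most $k$ and every $\mu$, some representation makes every loss affine and satisfies $V_T(\mathcal H)\le C\ell$ and $\mathbb ED_T\le C\sqrt{k/(\ell m)}$.*
2. *For some class of VC dimension at most $k$ and some $\mu$, we have $\mathrm{KH}_m\ge c\sqrt{k\ell/m}$.*

*Hence the worst-case order of $\mathrm{KH}_m$ is $\sqrt{k\log^*(m/k)/m}$.*

**Example 2.** ReLU classifiers with $W$ weights and $H$ layers have VC dimension $O(WH\log W)$ (Bartlett et al., 2019). At any finite weight precision, all networks of a given architecture therefore have variation $O(\log^*m)$ in a common representation. In that representation, (1) recovers their VC bound up to a factor $O(\sqrt{\log^*m})$, provided that $WH\log W\ge(\log^*m)^2$.

## 5 From completeness to representation learning

### 5.1 The role of unlabeled data

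Consider binary classification with $z=(x,y,u)$, where $u$ is a tag. Let $U$ consist of $m$ i.i.d. unlabeled inputs, independent of $S$.

**Proposition 2.** *A representation can be computed from $\mathcal H$ and $U$ with either of the following guarantees.*

1. *Given $\beta\in(0,1)$ and a number $\delta$ with $G_m+\sqrt{\log(2/\beta)/m}\le\delta\le1$, it satisfies Theorem 1 with $\delta$ in place of $G_m$, with probability at least $1-\beta$ over $U$.*
2. *In the setting of Theorem 3, it satisfies part 1 with probability at least $1-e^{-\sqrt m}$ over $U$.*

Statistical bounds for VC classes require no information about the distribution. Analytical bounds do.

**Theorem 4.** *For every $m$, there is a finite class of classifiers of VC dimension less than $40$ with the following property. For every representation $T$, which may use the tag, there is a distribution of $(x,y)$ under which*
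$$V_T(\mathcal H)\,\mathbb ED_T(S)\ge1/100.$$

For this class $G_m\le C/\sqrt m$ under every distribution. By Proposition 2, a representation learned from unlabeled data nearly attains that rate. This gives a precise sense in which analytical learning theory needs representation learning.

### 5.2 Dimension and flatness

Kawaguchi et al. (2018) estimate the discrepancy by $\sqrt{d/m}$, and they suggest that a flat pushforward measure is beneficial. Either restriction can be exponentially costly.

**Proposition 3.**

1. *For every $N\ge2$, there are $\mu$ and a class of at most $N$ losses such that every representation satisfies $V_T(\mathcal H)\sqrt d\ge c\sqrt{N/\log N}$.*
2. *Let $\mathcal H$ consist of the losses of the parity classifiers on $n$ bits, under uniform inputs and labels. If $T_*\mu$ is Lebesgue measure on $[0,1]^d$, then $V_T(\mathcal H)\,\mathbb ED_T\ge c\min\{1,2^{c\sqrt n}/\sqrt m\}$.*

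By Example 1, unrestricted representations achieve $O(\sqrt{\log N/m})$ and $O(\sqrt{n/m})$ in these two cases.

## 6 Discussion

Table 1 summarizes the comparison.

**Table 1:** The best uniform bounds of the two theories.

| Setting | Statistical | Analytical |
|---|---|---|
| Arbitrary 0–1 losses | $G_m$ | larger by $\Theta(\log m/\log\log m)$ at worst |
| VC dimension $k\ge(\log^*m)^2$, worst case | $\Theta(\sqrt{k/m})$ | $\Theta(\sqrt{k\log^*(m/k)/m})$ |
| Constant VC dimension, no access to $\mu$ | $O(m^{-1/2})$ | $\Omega(1)$ at worst |
| Parities, flat representation | $O(\sqrt{n/m})$ | $\Omega(1)$ for $m\le2^{c\sqrt n}$ |

Work on star-discrepancy bounds the second factor of (1) for a given measure on the cube (e.g., Heinrich et al., 2001; Doerr, 2014; Dick, 2026). Pausinger and Svane (2015) accommodate more functions by replacing boxes with other test sets. Here the classical variation and discrepancy are kept, and only the representation changes. The analogous question for linear classifiers with a margin has a negative answer (Ben-David et al., 2002). Limits on uniform convergence and on generalization measures (Nagarajan and Kolter, 2019; Gastpar et al., 2024) concern whether such bounds are tight for a learned model. We instead compare two ways of proving such bounds.

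Several ingredients come from earlier work. Theorem 1 uses the decomposition theorem for empirical processes conjectured by Talagrand and proved by Bednorz and Martynek (2022). Approximation from inside by the closure of a sample, used in Theorem 4, is classical (Helmbold et al., 1990). The conditioning in Lemma 5 is in the spirit of correlation rounding (Raghavendra and Tan, 2012). Chernikov and Mennen (2022) use valued fields for a related obstruction in model theory, and our count of valuation patterns uses the exchange argument of valuated matroids (Dress and Wenzel, 1992).

These results describe expressive power. They do not give bounds smaller than $G_m$, which no fixed representation can do uniformly over a class. The constructions are not computationally efficient, and Proposition 3 shows that their dimension must sometimes be exponential in $\log|\mathcal H|$. Whether polynomial dimension and polynomial variation suffice for neural networks of polynomial size and precision remains open.

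# Appendix

## A Additional discussion: why the losses are not good features

Given sets $P_1,\dots,P_d$, called *features*, put $T_j=1-\mathbf 1_{P_j}$. The boxes are then $\mathcal Z$ and all intersections of features. A constant plus a signed sum of $v$ features is affine in $T$, with variation at most $v$.

It is tempting to use the losses themselves as features, since this gives variation at most one. To see why this fails, divide a set $A$ of measure $1/2$ into $2m$ equal cells $A_i$, and let $h_i=A\setminus A_i$. Then $G_m\le C/\sqrt m$. However, the union of the cells missed by $S$ is an intersection of losses whenever $S$ meets $A$. It has measure at least $1/4$ and contains no sample point, so $D_T(S)\ge1/4$.

## B Proofs

We use the standard symmetrization, contraction, Bernstein and bounded differences inequalities. An $a$-*net* of a family of sets approximates each member to within $a$ in the measure of the symmetric difference.

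### B.1 Basic lemmas

**Lemma 1.** *If $V_T(h)<\infty$ and $\psi$ is a finite signed measure with $\psi(\mathcal Z)=0$, then $|\psi(h)|\le V_T(h)\sup_R|\psi(R)|$.*

*Proof.* After scaling, $\psi=\nu-\nu'$ for probability measures $\nu,\nu'$. Apply (1) to $\nu$ and a sample from $\nu'$. Let the sample size grow, and use the law of large numbers and the multivariate Glivenko–Cantelli theorem. ∎

In particular, a nonconstant 0–1 loss has $V_T(h)\ge1$.

A centered binomial variable $X$ of variance $v$ has $\mathbb EX^4\le3v^2+v$, so Hölder's inequality gives $\mathbb E|X|\ge v/\sqrt{3v+1}$. Thus, with $p=\min\{\mu(A),1-\mu(A)\}$,
$$\mathbb E|\mu_S(A)-\mu(A)|\ge c\min\{p,\sqrt{p/m}\}.\tag{2}$$

The next lemma is the part of the fundamental theorem of empirical processes that we need.

**Lemma 2** (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). *Let $\mathcal F\subset L^2(\mu)$ be a countable class of mean-zero functions with $\mathbb E\sup_f|\mu_S(f)|\le\delta$. There are sets $\mathcal T_j\subset L^2(\mu)$ with $|\mathcal T_j|\le2^{2^j}$ such that each $f\in\mathcal F$ splits as $f'+f''$, where*
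$$\sum_{j\ge0}2^{j/2}\operatorname{dist}_{L^2}(f',\mathcal T_j)\le C\sqrt m\,\delta,\qquad\|f''\|_{L^1}\le C\delta .$$

**Lemma 3.** *Let $\mathcal A$ be a countable family of sets with $\mathbb E\sup_A|\mu_S(A)-\mu(A)|\le\delta$, where $\delta>0$.*

1. *There are $\mathcal N_j\subset\mathcal A$ with $\log|\mathcal N_j|\le2^{j+1}$ such that each $A$ has approximations $A_j\in\mathcal N_j$ with $\mu(A\triangle A_j)\le\varepsilon_j(A)+C\delta$, where $\varepsilon_j(A)\ge0$ and $\sum_j2^j\varepsilon_j(A)\le Cm\delta^2$.*
2. *For $a\ge C_0\delta$, the family contains an $a$-net of log-size at most $C(1+m\delta^2/a)$.*
3. *$\mathbb E\sup\{\mu_S(A\triangle A'):\mu(A\triangle A')\le a\}\le C(a+\delta)$.*

*Proof.* Apply Lemma 2 to $f=\mathbf 1_A-\mu(A)$, and let $g_j\in\mathcal T_j$ be closest to $f'$. Round $g_j$ to $\{g_j>1/4\}$ if $\mu(A)\le1/2$, and to $\{g_j>-1/4\}$ otherwise. Wherever this set disagrees with $A$, we have $|f-g_j|\ge1/4$. The disagreement therefore has measure at most $64\|f'-g_j\|_2^2+8\|f''\|_1$. Replace each rounded set by a member of $\mathcal A$ that is closest to it, up to $\delta$. Part 1 follows by squaring the sum in Lemma 2.

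For part 2, take the least $j\ge0$ with $2^j\ge Cm\delta^2/a$.

For part 3, the functions $\mathbf 1_A-\mathbf 1_{A'}$ in question have means at most $a$ in absolute value. By desymmetrization, their Rademacher complexity is at most $4\delta+a$. Apply symmetrization and contraction to their absolute values. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

**Lemma 4** (splitting). *Let $\mathcal A$ be a finite indexed family of sets. Suppose that integers $n_A\ge2$ and weights $e_A\ge1$ satisfy*
$$\sum_An_A\exp(-e_A)\le\tfrac12,\qquad e_A\le m\delta,\qquad \mu(A)e_A/n_A\le m\delta^2 .$$
*Then each $A$ can be partitioned into $n_A$ pieces so that, with all pieces as features, $\mathbb ED_T\le C\delta$.*

*Proof.* Since $\mu$ is atomless, there are independent variables $\chi_A$ on $\mathcal Z$, uniform on $\{1,\dots,n_A\}$, that are jointly independent of the algebra generated by $\mathcal A$. If there is a tag on which these sets do not depend, the variables can be taken to be functions of the tag. The pieces are $A\cap\{\chi_A=i\}$, and each inherits the weight $e_A$.

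A nonempty intersection $P$ of $r\ge1$ pieces involves $r$ distinct indices. Let $w$ be the largest of their weights, and let $e(P)\le rw$ be the sum of their weights. Independence gives
$$\mu(P)\le2^{1-r}m\delta^2/w,\qquad\text{so}\qquad\mu(P)e(P)\le m\delta^2 .$$
Moreover, $\sum_P\exp(-e(P))\le\sum_{r\ge1}2^{-r}=1$.

Call $P$ *short* if $r\le r(w):=1+\lceil\log_2(m\delta/w)\rceil$. A short intersection has $e(P)\le3m\delta$. For $t\ge0$, Bernstein's inequality gives $|\mu_S(P)-\mu(P)|\le C(1+t)\delta$, except with probability $2\exp(-(1+t)e(P))$. These probabilities sum to at most $2e^{-t}$. The largest deviation of a short intersection thus has expectation at most $C\delta$.

Any other $P$ lies in a short intersection $P'$, obtained by keeping $r(w)$ of its pieces, including a heaviest one. Since $\mu(P')\le\delta$, both $\mu(P)$ and $\mu_S(P)$ are at most $\delta+|\mu_S(P')-\mu(P')|$. ∎

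*Proof of Theorem 1.* Let $\delta=G_m$. Complementing a loss changes neither its variation nor its absolute gap. We may therefore assume that $\mu(h)\le1/2$ for all $h$, and that $\emptyset\in\mathcal H$. By (2), $\mu(h)\le C(\delta+m\delta^2)$.

If $\delta<1/m$, use the losses as features. Each box other than $\mathcal Z$ lies in a loss, so $\mathbb ED_T\le\max_h\mu(h)+\delta\le C\delta$.

Otherwise, let $J=\lfloor\log_2(m\delta)\rfloor$. Put $h_0=\emptyset$, and take $h_j\in\mathcal N_j$ from Lemma 3 for $1\le j\le J$. For each $h$ we obtain numbers $a_j$ with
$$\mu(h\triangle h_j)\le a_j,\qquad\sum_{j=0}^J2^ja_j\le W:=Cm\delta^2.\tag{3}$$
In particular, $a_J\le C\delta$.

*Skipping levels.* Set $j_0=0$. While $j_i<J$, let $j_{i+1}$ be the largest $j\le J$ with $2^ja_{j_i}\le2W$. By (3), $s_i:=j_{i+1}-j_i\ge1$. For every step except the last, maximality gives $2^{-s_i}<2^{j_i}a_{j_i}/W$. Over those steps, therefore,
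$$\sum_i2^{-s_i}\le1,\qquad\sum_is_i\le\log_2m .$$
If there are $n\ge1$ such steps, the arithmetic–geometric mean inequality gives $n\log_2n\le\log_2m$. Hence $n\le C\log m/\log\log m$.

*The features.* We have the pointwise identity
$$\mathbf 1_h=\sum_i\left(\mathbf 1_{h_{j_{i+1}}\setminus h_{j_i}}-\mathbf 1_{h_{j_i}\setminus h_{j_{i+1}}}\right)+\mathbf 1_{h\setminus h_J}-\mathbf 1_{h_J\setminus h}.\tag{4}$$
Call the sets in the $i$-th summand *links* of level $j_{i+1}$, and call the last two sets *remainders*. Over all $h$, there are at most $\exp(C2^j)$ links of level $j$, and each has measure at most $3W/2^j$. Apply Lemma 4 to the links, with $n_A=2$, weights a large multiple of $2^j$, and $C\delta$ in place of $\delta$.

Take the resulting pieces and all remainders as features. Equation (4) proves part 1. Boxes that involve no remainder are controlled by Lemma 4. Every other box lies in some $h\triangle h_J$, and is controlled by $a_J\le C\delta$ and Lemma 3(3). This proves part 2. ∎

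*Proof of Corollary 1.* For $0\le j\le\lceil\frac12\log_2m\rceil$, let $\mathcal H_j=\{h:b(h)\le2^{-j}\}$. The largest absolute gap over $\mathcal H_j$ has a median at most $2^{-j}$ and variance at most $1/m$. Thus $G_m(\mathcal H_j,\mu)\le2^{-j}+m^{-1/2}$.

Let $T_j$ be given by Theorem 1. By bounded differences and a union bound, with probability at least $1-\beta$ every $D_{T_j}$ exceeds its mean by at most $C\sqrt{(\log\log m+\log(1/\beta))/m}$. For each $h$, use the largest $j$ with $h\in\mathcal H_j$. ∎

### B.3 Proofs of Theorem 3(1) and Proposition 2

We use two standard facts about a class of VC dimension at most $k\le m$. Under any probability measure, it contains an $a$-net of log-size at most $Ck\log(e/a)$, for $0<a\le1$ (Haussler, 1995). Also, with probability at least $1-e^{-t}$, all sets $A=h\triangle h'$ satisfy
$$\mu_S(A)\le2\mu(A)+C\,\frac{k\log(em/k)+t}{m},\tag{5}$$
and the same inequality with $\mu$ and $\mu_S$ exchanged (Vapnik, 1998).

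*Proof of Theorem 3(1).* Let $\delta=\sqrt{k/(\ell m)}$. Both $k\log(em/k)$ and $k\log(e/\delta)$ are at most $Cm\delta$. Define $b_1=256$ and $b_{j+1}=2^{\sqrt{b_j}}$. Put $a_0=1$ and $a_j=\max\{1/b_j,\delta\}$, and stop at the first $J\ge1$ with $a_J=\delta$. Then
$$J\le C\ell,\qquad\sum_{j=1}^J\sqrt{a_{j-1}}\le C,\qquad\log(e/a_j)\le C/\sqrt{a_{j-1}} .$$

Use (4) without skipping levels, with $h_0=\emptyset$ and $h_j$ taken from an $a_j$-net. There are at most $\exp(Ck\log(e/a_j))$ links of level $j$, each of measure at most $2a_{j-1}$. Split each into $n_j=2+\lceil\ell\sqrt{a_{j-1}}\rceil$ pieces, with weight $e_j=C'k\log(e/a_j)$.

Since $Jn_j\le C\ell^2\le Ck$, the first condition of Lemma 4 holds for large $C'$. Furthermore, $e_j\le Cm\delta$ and $2a_{j-1}e_j/n_j\le Ck/\ell=Cm\delta^2$. Lemma 4 thus applies with $C\delta$ in place of $\delta$. Boxes involving remainders are controlled by (5). Hence $\mathbb ED_T\le C\delta$ and $V_T(\mathcal H)\le2+2\sum_jn_j\le C\ell$. ∎

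*Proof of Proposition 2.* Membership in $h\triangle h'$ depends only on $x$, and the splitting uses only the tag.

For part 1, symmetrization, contraction and bounded differences show that, with probability at least $1-\beta$, all distances $\mu_U(h\triangle h')$ are within $C\delta$ of $\mu(h\triangle h')$. Let $J=\lfloor\log_2(m\delta)\rfloor$. Choose subsets of $\mathcal H$ of the sizes in Lemma 3(1), and approximations $h_j$ in them, to minimize $\max_h\sum_{j=1}^J2^j\mu_U(h\triangle h_j)$. Put $h_0=\emptyset$, $a_0=1$, and $a_j=\mu_U(h\triangle h_j)+C\delta$. Comparison with the sets of Lemma 3 gives (3), and the rest of that proof is unchanged.

For part 2, take the $a_j$-nets under $\mu_U$. By (5) with $t=\sqrt m\le m\delta$, they are $Ca_j$-nets under $\mu$ with the stated probability. This changes only the constants. ∎

### B.4 Lemmas for the lower bounds

In the next lemma, the information bound does not depend on $J$. The error on one side can therefore be made extremely small at no extra cost.

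**Lemma 5** (inner approximation). *Let $\nu$ be a probability measure, $0<\gamma<1$, and $J\ge2$ an integer. Let $\mathcal R$ be a family closed under finite intersections. Suppose that it has an $a$-net of log-size at most $W/a$ whenever $\gamma/(2000J^2)\le a\le1$. Let $w$ be a finitely valued random variable and $R=R_w\in\mathcal R$. Then there is a finitely valued random set $K$, jointly distributed with $w$, such that*
$$I(w;K)\le CW/\gamma^2,\qquad\mathbb E\nu(R\setminus K)\le2\gamma,\qquad\mathbb E\nu(K\setminus R)\le2^{-J}.$$

*Proof.* Let $z\sim\nu$ be independent of everything else. For side information $Y$, put $p_Y=\Pr(z\notin R\mid Y,z)$. We build $Y$ by successive refinement.

Initially, let $Y$ be an approximation to $R$ from a $\gamma$-net. Then $I(w;Y)\le W/\gamma$ and $\mathbb E\min\{p_Y,1-p_Y\}\le\gamma$. The latter inequality persists under refinement, by concavity. For $1\le j<J$, define
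$$M_j=\Pr(2^{-j-1}<p_Y\le2^{-j}),\qquad\Phi_j=\mathbb E\exp(-2^jp_Y),\qquad\gamma_j=\frac{\gamma}{2j^2}.$$
By convexity, no refinement decreases any $\Phi_j\in[0,1]$.

*One refinement.* Suppose that $M_j>\gamma_j$. Let $r=2^j$ and $a=\gamma_j/1000$. Take $w_1=w,w_2,\dots,w_r$ to be i.i.d. conditionally on $Y$. Let $\hat R$ be an approximation to $\bigcap_iR_{w_i}$ from an $a$-net, chosen as a function of that intersection, and put $Y'=(Y,\hat R)$. Conditional independence and symmetry give
$$I(w;\hat R\mid Y)\le\frac1rI(w_1,\dots,w_r;\hat R\mid Y)\le\frac{W}{ar}.\tag{6}$$

Write $u=rp_Y$ and $u'=rp_{Y'}$, and let $X=\#\{i:z\notin R_{w_i}\}$. Given $(Y,z)$, the variable $X$ is binomial with mean $u$. The event $E=\{1/2<u\le1\}$ has probability $M_j$. On this event, $\Pr(X=0\mid Y,z)\ge1/4$ and $\mathbb E[X^2\mid Y,z]\le2$.

Let $F=E\cap\{z\in\hat R\}$. The events $\{z\in\hat R\}$ and $\{X=0\}$ differ with probability at most $a$, so $\Pr(F)\ge M_j/4-a$. Since $F$ is determined by $(Y',z)$, symmetry and the Cauchy–Schwarz inequality give
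$$\mathbb E[u'\mathbf 1_F]=\mathbb E[X\mathbf 1_F]\le\sqrt{2M_ja}.$$
On the other hand, $\mathbb E[u\mathbf 1_F]\ge\Pr(F)/2$. As $a\le M_j/1000$, we obtain $\mathbb E[(u-u')_+\mathbf 1_E]\ge0.07M_j$.

The expression $e^{-u'}-e^{-u}+e^{-u}(u'-u)$ is nonnegative, and on $E$ it is at least $(u-u')_+^2/(2e)$. Its last term has mean zero. By Cauchy–Schwarz, the refinement therefore increases $\Phi_j$ by at least $cM_j\ge c\gamma_j$.

*Conclusion.* Refine until $M_j\le\gamma_j$ for all $j$. Index $j$ is used at most $C/\gamma_j$ times. By (6) and the chain rule,
$$I(w;Y)\le\frac W\gamma+\sum_j\frac{CW}{\gamma_j^22^j}\le\frac{CW}{\gamma^2}.$$
Let $K=\{z:p_Y\le2^{-J}\}$. Then $\mathbb E\nu(K\setminus R)\le2^{-J}$, and
$$\mathbb E\nu(R\setminus K)\le\sum_jM_j+\mathbb E\min\{p_Y,1-p_Y\}\le2\gamma.\qquad∎$$

**Lemma 6** (alternation). *Let $h_w\in\mathcal H$ and probability measures $\mu_0,\dots,\mu_L$ depend on a finitely valued random variable $w$. Suppose that $\mu_j(h_w)\ge3/4$ for even $j$ and $\mu_j(h_w)\le1/4$ for odd $j$. Suppose also that, for every choice of rational boxes $R_w$ and every $1\le j\le L$,*
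$$\mathbb E\big(\mu_{j-1}(R_w)-\mu_j(R_w)\big)_+\le\varepsilon .$$
*Then $V_T(\mathcal H)\ge L/(4+8L\varepsilon)$.*

*Proof.* The measure $\psi=\sum_{j=1}^L(-1)^j(\mu_j-\mu_{j-1})$ satisfies $\psi(h_w)\ge L/2$. By Lemma 1, there is a box $R_w$ for which the numbers $\theta_j=\mu_j(R_w)$ satisfy $\sum_j|\theta_j-\theta_{j-1}|\ge L/(4V_T(\mathcal H))$. This sum equals $\theta_L-\theta_0+2\sum_j(\theta_{j-1}-\theta_j)_+$, whose expectation is at most $1+2L\varepsilon$. ∎

**The building block.** For $q$ a power of two, let $\Omega(q,n)=\mathbb F_q^n\times\mathbb F_q$ with the uniform measure. Let $\Gamma_w$ be the graph of an affine function $w:\mathbb F_q^n\to\mathbb F_q$. There are $q^{n+1}$ graphs. Each has measure $1/q$, and two distinct graphs meet in measure at most $q^{-2}$. Their VC dimension is at most $n+1$, because the first components of a shattered set must be affinely independent.

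Below, $\mathcal Z$ is a product of such blocks and a tag. A subset of a block is identified with the corresponding cylinder.

For $g:\Omega(q,n)\to[0,1]$, let $\Delta(g,w)$ be the absolute difference between the averages of $g$ over $\Gamma_w$ and over the whole block. The values of a uniform affine function are pairwise independent, so Chebyshev's inequality gives
$$\Pr_w\big(\Delta(g,w)>q^{-n/4}\big)\le q^{-n/2}.\tag{7}$$
For a random $g$ that may depend on $w$, combine (7) with the inequality $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$. This yields
$$\mathbb E\Delta(g,w)\le\frac{6\,(I(w;g)+1)}{n\log q}.\tag{8}$$

**The nested class.** Take blocks $\Omega(q_j,n_j)$ for $1\le j\le L$, with $q_j\ge4$. For $w=(w_1,\dots,w_L)$, let $B_0=\mathcal Z$ and $B_j=\Gamma_{w_1}\cap\dots\cap\Gamma_{w_j}$. This set has measure $a_j=1/(q_1\cdots q_j)$. The nested class consists of the 0–1 losses $h_w=\sum_{j=0}^L(-1)^j\mathbf 1_{B_j}$.

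**Lemma 7.** *There are absolute constants $L_0,C_1$ with the following property. Let $L\ge L_0$ and $m^{-1/2}\le\delta\le a_L^2$, and suppose that*
$$n_j\log q_j\ge C_1L^3m\delta^2/a_{j-1}\quad\text{for all }j.$$
*If $\mathcal H$ contains the nested class and $\mathbb ED_T\le\delta$, then $V_T(\mathcal H)\ge L/36$.*

*Proof.* We apply Lemma 6 with $w$ uniform and $\mu_j=\mu(\cdot\mid B_j)$. The alternation condition holds because $q_j\ge4$.

Fix boxes $R_w$ and an index $j$, and condition on $w_1,\dots,w_{j-1}$. Put $\nu=\mu_{j-1}$, $\gamma=1/L$ and $J=\lceil\log_2(L/a_L)\rceil$. An $(a\,a_{j-1})$-net under $\mu$ is an $a$-net under $\nu$. Since $a_L\le4^{-L}$, every $a\ge\gamma/(2000J^2)$ satisfies
$$a\,a_{j-1}\ge\frac{c\,a_L}{\log^3(1/a_L)}\ge C_0\delta$$
when $L_0$ is large. Lemma 3(2), applied to the rational boxes, verifies the hypothesis of Lemma 5 with $W=Cm\delta^2/a_{j-1}$.

For the resulting set $K$, we have
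$$\nu(R_w)-\mu_j(R_w)\le\nu(R_w\setminus K)+|\nu(K)-\mu_j(K)|+q_j\,\nu(K\setminus R_w).$$
The first and third terms have expectations at most $2/L$ and $1/L$. For the second, apply (8) with $g$ equal to the conditional $\nu$-probability of $K$ given block $j$. Since $I(w_j;K)\le CWL^2$, its expectation is at most $1/L$ for large $C_1$. Lemma 6 now applies with $\varepsilon=4/L$. ∎

**Lemma 8.** *Let $V<\infty$.*

1. *If a set $h$ of measure $1/2$ has $V_T(h)\le V$, then $V\,\mathbb ED_T\ge c\min\{1,\sqrt{V/m}\}$.*
2. *If all graphs in $\Omega(2,n)$ have $V_T(\Gamma_w)\le V\le2^{n/4}$, then $V\,\mathbb ED_T\ge c\min\{1,\sqrt{Vn/m}\}$.*

*Proof.* Put $\gamma=1/(4V)$ and $\chi=2\mathbf 1_h-1$. Lemma 1, with $d\psi=\chi\,d\mu$, gives a box $R$ with $|\int_R\chi\,d\mu|\ge\gamma$. Hence $\gamma\le\mu(R)\le1-\gamma$, and (2) proves part 1.

For part 2, the $2^n$ linear functions $w$ give orthonormal functions $\chi_w$, each with such a box. Let $\delta=\mathbb ED_T$. If $C_0\delta>\gamma/2$, we are done. Otherwise, take the $\gamma/2$-net of Lemma 3(2). Each $\chi_w$ has absolute correlation at least $\gamma/2$ with a member of the net. By Bessel's inequality, one member serves at most $4/\gamma^2$ of them. Therefore
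$$\log\frac{2^n}{64V^2}\le C(1+m\delta^2V).$$
This proves the claim for large $n$. For bounded $n$, use part 1. ∎

### B.5 Proof of Theorem 2

The class is the union of three classes on independent factors.

**First class.** Let $L=\lfloor c\log m/\log\log m\rfloor$, and let $q$ be a power of two in $[L^8,2L^8]$. Choose $c$ so that $q^L\le m^{1/5}$. Take the nested class with $q_j=q$ and $n_j=L^5q^{j-1}$.

Let $E_j$ be the logarithm of twice the number of sets $B_j$. For large $m$, we have $a_jE_j\le CL^5(\log L)/q\le L^{-2}$. By Bernstein's inequality, the expected largest gap in this class is at most
$$C\sum_{j=1}^L\left(\sqrt{a_jE_j/m}+E_j/m\right)\le C/\sqrt m .$$
Lemma 7 applies with $\delta=L/\sqrt m$ and gives
$$\mathbb ED_T\le L/\sqrt m\quad\Longrightarrow\quad V_T(\mathcal H)\ge L/36.\tag{9}$$

**Second class.** This class prevents a reduction of the discrepancy by finer splitting. Take all graphs in $\Omega(Q,n)$, where $n=\lceil\sqrt m\rceil$ and $Q$ is a power of two in $[m^2,2m^2]$. Some graph contains $2n+4$ sample points with probability at most $Q^{n+1}(m/Q)^{2n+4}\le1/Q$. The expected largest gap is thus at most $C/\sqrt m$. We claim that, for an absolute constant $c_1>0$,
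$$V_T(\mathcal H)\le\log^2m\quad\Longrightarrow\quad\mathbb ED_T>c_1/\sqrt m.\tag{10}$$

Suppose instead that $\mathbb ED_T\le\delta:=c_1/\sqrt m$. By Lemma 1, each $w$ has a box $R_w$ with
$$|\mu(R_w\mid\Gamma_w)-\mu(R_w)|\ge2\gamma,\qquad\gamma:=\frac1{8\log^2m}.$$
Approximate $R_w$ by a box $\hat R_w$ in a $C_0\delta$-net of size $e^{Cn}$. By (7) and a union bound over the net, at least half of all $w$ satisfy $|\mu(\hat R_w\mid\Gamma_w)-\mu(\hat R_w)|\le Q^{-n/4}$. For these $w$, the set $A_w=(R_w\triangle\hat R_w)\cap\Gamma_w$ has measure at least $\gamma/Q$. Lemma 3(3) gives
$$\mathbb E\max_w\mu_S(A_w)\le C\delta.\tag{11}$$

We contradict this by scanning the sample. Maintain a set $\mathcal W$, initially consisting of the indices just selected. Let $\varphi(z)$ be the fraction of $w\in\mathcal W$ with $z\in A_w$. If $\varphi(z_i)\ge\gamma/(2Q)$, keep $z_i$ and retain only those $w$ with $z_i\in A_w$.

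After $t<n/2$ points have been kept, $|\mathcal W|\ge\frac12Q^{n+1}(\gamma/2Q)^t\ge Q$. Consequently,
$$\mu(\varphi)\ge\frac\gamma Q,\qquad\mu(\varphi^2)\le\frac1{Q|\mathcal W|}+\frac1{Q^2}\le\frac2{Q^2}.$$
By the Paley–Zygmund inequality, the next point is kept with conditional probability at least $\gamma^2/8$. Since $m\gamma^2/n\to\infty$, at least $n/2$ points are kept with probability at least $1/2$. They all lie in one $A_w$. The left side of (11) is therefore at least $n/(4m)$, a contradiction for small $c_1$. This proves (10).

**Third class.** Add one set of measure $1/2$.

**Conclusion.** The union has $G_m\le C/\sqrt m$. Let $T$ be any representation with $V=V_T(\mathcal H)<\infty$, and recall that $V\ge1$. If $\mathbb ED_T>L/\sqrt m$, then $V\,\mathbb ED_T>L/\sqrt m$. If $V>\log^2m$, Lemma 8(1) gives $V\,\mathbb ED_T\ge c\log m/\sqrt m$. In the remaining case, (9) and (10) give $V\,\mathbb ED_T\ge cL/\sqrt m$. ∎

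### B.6 Proofs of Theorem 3(2) and Proposition 1

*Proof of Theorem 3(2).* If $\ell$ is below a sufficiently large absolute constant, take all unions of $k$ cells of equal measure. By (2), $G_m\ge c\sqrt{k/m}$, which suffices.

Otherwise, let $L=\lfloor\ell/3\rfloor$. Take the nested class with
$$n_j=\lfloor k/L^2\rfloor,\qquad q_j=2^{L^7/a_{j-1}},$$
together with all graphs in a further block $\Omega(2,n)$, where $n=\lfloor k/4\rfloor$. By Sauer's lemma, the nested class has VC dimension at most $C(k/L^2)L\log L\le k/4$. The union therefore has VC dimension at most $k/4+n+2\le k$.

Put $\delta=\sqrt{kL/m}$. The numbers $b_j=L^8/a_j$ satisfy $b_j\le2^{b_{j-1}}$. Hence $\log^*(b_L^5)\le2L+1<\ell$, so $b_L^5\le m/k$ and $\delta\le a_L^2$. Also $n_j\log q_j\ge ckL^5/a_{j-1}$, so the hypotheses of Lemma 7 on the parameters hold.

Let $V=V_T(\mathcal H)\ge1$. If $\mathbb ED_T>\delta$, we are done. Otherwise, $V\ge L/36$. If $V\le2^{n/4}$, Lemma 8(2) gives $V\,\mathbb ED_T\ge c\delta$. If $V>2^{n/4}$, then $V\ge ckL$ because $k\ge L^2$, and Lemma 8(1) gives the same conclusion. ∎

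*Proof of Proposition 1.* Let $n=\lceil m^{2/3}\rceil$. Take the functions $n^{-1/2}\mathbf 1_{\Gamma_w}$ on $\Omega(2,n)$, together with one indicator of measure $1/2$. The finite-class bound gives $G_m\le C/\sqrt m$.

With $V=V_T(\mathcal H)\ge1$, each graph has variation at most $V\sqrt n$. If $V\sqrt n\le2^{n/4}$, Lemma 8(2) gives
$$V\,\mathbb ED_T\ge c\min\{n^{-1/2},\,n^{1/4}m^{-1/2}\}\ge cm^{-1/3}.$$
Otherwise $V\ge cm$, and Lemma 8(1) suffices. ∎

### B.7 Proof of Theorem 4

Let $L=m$, and let $q$ be a power of two with $\log q\ge6(m+1)L$. Inputs $x=(x_1,x_2)$ and parameters $w=(\alpha,\beta)$ are pairs of polynomials of degree at most $L$ in $\mathbb F_q[t]$. Let $v$ denote the order of vanishing at $t=0$, and put
$$g_w(x)=x_2-\alpha x_1-\beta-t^{2L+1}\ne0 .$$
The classifier with parameter $w$ outputs $1$ exactly when $v(g_w(x))$ is even. We use only distributions with $y=0$, so its loss $h_w$ equals its output.

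**The VC dimension.** Fix $s$ inputs, with associated vectors $e_i=(x^{(i)}_2,x^{(i)}_1,1)\in\mathbb F_q(t)^3$. The values $u_i=g_w(x^{(i)})$ are the values of a linear functional at these vectors. Choose a basis $(e_j)_{j\in I}$ of their span that maximizes $\sum_{j\in I}v(u_j)-v(\det e_I)$, with determinants taken in a fixed basis of the span.

Write $e_i=\sum_{j\in I}c_{ij}e_j$. Exchanging $j$ for $i$ shows that $v(u_i)\le v(c_{ij})+v(u_j)$ whenever $c_{ij}\ne0$. Together with the ultrametric inequality, this gives
$$v(u_i)=\min_{j\in I}\big(v(c_{ij})+v(u_j)\big).$$
The labeling is therefore determined by $I$, at most three parities, and the positions of at most three differences $v(u_j)-v(u_{j'})$ among at most $s$ thresholds each. There are at most $8s^3(2s+1)^3$ labelings, which is less than $2^s$ for $s=40$.

**A preliminary bound.** Fix $T$ with $V=V_T(\mathcal H)<\infty$. Let $\delta$ be the supremum of $\mathbb ED_T$ over input distributions. Consider the uniform distribution on two inputs separated by some $h_w$, and form $S'$ by resampling one point of $S$. With probability at least $1/2$, the old and new points have different images under $T$. Some box then contains exactly one of them, so $D_T(S)+D_T(S')\ge1/m$. Hence $\delta\ge1/(4m)$.

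**Alternation.** Let $\mu$ be uniform on inputs and tags, and let $w$ be uniform. Put $B_j=\{v(g_w)\ge j\}$ and $\mu_j=\mu(\cdot\mid B_j)$. For $j\le L$, we have $v(g_w)=j$ with $\mu_j$-probability $1-1/q$. Thus the alternation condition of Lemma 6 holds.

Fix boxes $R_w$ and $0\le j<L$. The set $B_j$ is a union of $q^j$ residue classes of inputs modulo $t^j$. Choose one of these classes, $b$, uniformly, and condition on it. Let $(\xi,\eta)$ be the coefficients of $t^j$ in $(x_1,x_2)$.

Within $b$, the set $B_{j+1}$ is a line $\eta=\alpha(0)\xi+\kappa$. The condition $b\subset B_j$ fixes $\beta$ modulo $t^j$ in terms of $\alpha$. It leaves $\alpha$ and the coefficient of $t^j$ in $\beta$ free. The line is therefore a uniformly random graph in $\Omega(q,1)$.

Let $\nu=\mu(\cdot\mid b)$, and fix a sample $S_b$ whose discrepancy with respect to $\nu$ is at most $\delta$. Let $K_w$ be the smallest box containing $R_w\cap S_b$, or the empty set if that intersection is empty. Then $K_w\subset R_w$ and $\nu(R_w\setminus K_w)\le2\delta$. Moreover, $K_w$ takes at most $2^m$ values. By (8),
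$$\mathbb E\big(\nu(R_w)-\nu(R_w\mid B_{j+1})\big)_+\le2\delta+1/L .$$
Every $b\subset B_j$ has the same fraction $1/q$ of its mass in $B_{j+1}$. Averaging over $b$ therefore verifies Lemma 6 with $\varepsilon=2\delta+1/L$. Since $L\delta\ge1/4$,
$$V\delta\ge\frac{L\delta}{12+16L\delta}\ge\frac1{64}.\qquad∎$$

### B.8 Proof of Proposition 3

*Part 1.* Divide $\mathcal Z$ into $N$ equal cells, and let $(\sigma_{wi})$ be a uniformly random $N\times N$ sign matrix. Let $h_w$ be the union of the cells $i$ with $\sigma_{wi}=1$, and regard row $w$ as a function $\sigma_w$ on $\mathcal Z$.

Given $T$, put $V=V_T(\mathcal H)$. Each $w$ has a box $R_w$ with $|\int_{R_w}\sigma_w\,d\mu|\ge1/(16V)$, provided that some row is nonconstant, so that $V\ge1$. Indeed, either $\mathcal Z$ works, or Lemma 1 applies to the density $\sigma_w-\mu(\sigma_w)$. By averaging, there are signs $s_w$ and one point $z_i$ in each cell such that
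$$\sum_{w,i}\sigma_{wi}\,s_w\mathbf 1_{R_w}(z_i)\ge\frac{N^2}{16V}.$$

In dimension $d$, the matrix $(s_w\mathbf 1_{R_w}(z_i))$ is determined by the signs, $d$ orderings of the points, and $dN$ thresholds. There are at most $2^N(N+1)^{2dN}$ such matrices. By Hoeffding's inequality and a union bound over all $d$, with probability at least $0.9$ every such sum is at most $CN\sqrt{dN\log N}$. Fix a sign matrix with this property and a nonconstant row. The claim follows.

*Part 2.* Up to complementation, the losses are the graphs in $\Omega(2,n)$. Put $V=V_T(\mathcal H)\ge1$ and $\gamma=1/(4V)$. As in Lemma 8, there are $2^n$ orthonormal functions on $[0,1]^d$, each having absolute correlation at least $\gamma$ with the indicator of some box $[0,t]$.

Round $t$ to a grid of mesh at most $\gamma^2/(16d)$. This changes the indicator by at most $\gamma/4$ in $L^2$. The components $g_I$ of its orthogonal ANOVA decomposition satisfy
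$$\sum_{I\subset\{1,\dots,d\}}2^{|I|}\|g_I\|_2^2=\prod_j\big(t_j^2+2t_j(1-t_j)\big)\le1 .$$
Truncation at order $r=\lceil\log_2(16/\gamma^2)\rceil$ therefore changes it by at most another $\gamma/4$.

All these truncations have norm at most one and lie in one linear space of dimension at most $(Cd^2/\gamma^2)^r$. Each of the orthonormal functions has a projection of norm at least $\gamma/2$ onto that space. Hence $2^n\gamma^2/4\le(Cd^2/\gamma^2)^r$. This gives $n\le C\log^2(2dV)$, and so $V\sqrt d\ge c\,2^{c\sqrt n}$.

Finally, Doerr (2014) proves that $m$ uniform points in $[0,1]^d$ have expected star-discrepancy at least $c\sqrt{d/m}$ for $d\le m$. For $d>m$, projection onto $m$ coordinates gives a constant lower bound. Thus $V\,\mathbb ED_T\ge c\min\{1,V\sqrt{d/m}\}$, which completes the proof. ∎
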